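# LFGD: An Online Kernel Classification Algorithm with Optimal Regret and Sublinear Time per Round

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel online gradient descent attains the optimal $O(\sqrt T)$ hinge regret, but each of its $T$ rounds takes time linear in $T$. Budgets, random Fourier features and sparse weights reduce this cost, but their guarantees then lose the optimal regret or restrict the data. We show that neither concession is necessary. For the Gaussian, Laplacian and Matérn kernels, an algorithm called lazy Fourier grid descent (LFGD) has expected regret $O(\sqrt T)$ on every sequence in $\mathbb R^n$. Its expected amortized time per round is $\tilde O(n^2T^{(\omega-1)/2})$, where $\omega$ is any feasible exponent of matrix multiplication. This is currently $\tilde O(n^2T^{0.626})$. The algorithm sees no instance in advance and assumes nothing about the spectrum, margin, diameter or bandwidth. It updates a reference model late and in batches, and it predicts one randomly chosen digit of the score that the up-to-date model would have given. A variant with time $\tilde O(n^2T^{0.813})$ per round has optimal regret with high probability and extends to adaptive adversaries.

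**Keywords:** Online learning · Kernel approximation · Hinge regret · Fast matrix multiplication

## 1 Introduction

An online kernel classifier must predict each label before the next instance arrives. Gradient descent in the kernel space [12,23] has hinge regret $O(U\sqrt T)$ against all functions of norm at most $U$, which is optimal. However, it compares each new instance with all stored support vectors, so $T$ rounds in dimension $n$ cost $O(nT^2)$. The aim of scalable online kernel learning is to keep this regret at a lower cost.

Existing approaches fall into two families. The first keeps a small dictionary of instances, either under a fixed budget [6,18] or according to the effective dimension of the data [4,9]. Its guarantees weaken when the kernel matrix has a flat spectrum. The second approximates the kernel function. Series expansions [7,9] are fast only in low dimension. Random Fourier features [19] work in any dimension and underlie Fourier online gradient descent (FOGD) [13].

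Su, Zhang and Zhao [21] added sparse weights to the Fourier approach in their algorithm FFTRL, and their paper exposes the remaining difficulty. Their regret bound contains a term proportional to $\epsilon T$ and requires about $n/\epsilon^2$ features. Regret $O(\sqrt T)$ therefore calls for more features than there are examples. Their experiments also show that sparse weights leave the test time almost unchanged. Faster feature maps do not settle the matter, since any map with kernel error $\epsilon$ takes nearly $\epsilon^{-2}$ time [14]. Even offline, highly accurate kernel training needs nearly quadratic time under the strong exponential time hypothesis [2], and the subquadratic kernel matrix–vector product of [8] assumes that the entries of the matrix sum to $O(T)$.

In this paper, we make the *expensive rounds* sparse instead of the weights. To our knowledge, the resulting algorithm is the first to attain optimal hinge regret in truly subquadratic total time on arbitrary data of polynomially large dimension. It has two ingredients.

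The first is a Fourier estimator whose frequencies lie on $m\times m$ grids. Up to a factor of order $n$, it has the variance of $m^2$ independent features, and it can be evaluated on a batch by matrix multiplication. Product structure was used for batch computation by Nüsken and Ziegler [16] and by Karppa, Kaski and Kohonen [11]. The telescoping sum that controls our variance resembles error reduction for weighted pseudorandom generators [5].

The second ingredient makes batches available to a learner that cannot wait. Simply delaying the updates fails, because a delay of $N$ rounds multiplies the minimax regret by about $\sqrt N$ [22]. Lazy learners [10] change their decision rarely, but still process every loss on arrival. We instead expand the current score in signed digits and output digit $j$ with probability $2^{-j}$. The leading digits can be obtained from a stale and inaccurate model. Sharing the choice of $j$ among consecutive rounds then leaves only $\tilde O(U\sqrt T)$ batches of updates in expectation. Sampling a level of accuracy is an idea from Bernoulli factories [15] and unbiased multilevel estimation [20]. Here the level also determines how late the learner may be.

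Section 2 describes and analyzes the algorithm. Section 3 verifies its hypothesis for standard kernels and compares running times, and Sect. 4 concludes.

## 2 Proposed Method

### 2.1 Algorithm Description

Let $k$ be a kernel on $\mathbb R^n$ with $k(\mathbf x,\mathbf x)=1$, and let $\|\cdot\|$ be the norm of its reproducing kernel Hilbert space. In round $t$, the learner receives $\mathbf x_t$, outputs $\hat y_t$, and then receives $y_t\in\{-1,+1\}$. With $l_t(z)=\max(0,1-y_tz)$, its regret is

$$\mathrm{Reg}=\sum_{t=1}^T l_t(\hat y_t)-\inf_{\|f\|\le U}\sum_{t=1}^T l_t(f(\mathbf x_t)).$$

We assume $1\le U\le\sqrt T/16$. For larger $U$, predicting zero already has regret $O(U\sqrt T)$. Put

$$\eta=\frac U{\sqrt T},\qquad \Lambda=\lceil\log_2T\rceil,\qquad m(\epsilon)=\left\lceil\frac{64\Lambda U\sqrt n}{\epsilon}\right\rceil,\qquad m=m(\eta/2).\tag{1}$$

Thus $m=\tilde O(\sqrt{nT})$ and $m\ge1/\eta$, where $\tilde O$ hides powers of $\log(nT)$.

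Time is counted in operations on real numbers. Elementary functions, and sampling or evaluating the univariate densities below, have unit cost. A kernel evaluation costs $O(n)$. We fix $\omega\in(2,3)$ such that $N\times N$ complex matrices can be multiplied in $O(N^\omega)$ operations.

**Definition 1.** An even probability density $p$ on $\mathbb R$ is *$Q$-regular* if it vanishes outside at most $Q$ disjoint intervals $I_q=[\beta_q,\beta_q+w_q)$ and $\sum_qw_q\sup_{I_q}p\le4$. A kernel is *$Q$-regular* if it equals $E[e^{i\mathbf u^{\mathsf T}(\mathbf x-\mathbf x')}]$, where the coordinates of $\mathbf u$ are independent and have $Q$-regular densities. The kernel $k$ is *admissible* if, for each $\rho\in(0,1/2)$, we are given a convex combination $\tilde k$ of at most $Q$ such kernels with $\sup|k-\tilde k|\le\rho$ and $Q=\operatorname{polylog}(n/\rho)$.

We use $\rho=T^{-3}$ throughout Sect. 2.

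**Fourier grids.** Consider a regular kernel with densities $p_1,\dots,p_n$ and intervals $[\beta_{dq},\beta_{dq}+w_{dq})$. Draw two seeds $A=(\mathbf u,\boldsymbol\xi)$ and $B=(\mathbf v,\boldsymbol\zeta)$. Here $\mathbf u,\mathbf v$ have density $p_1\otimes\dots\otimes p_n$, the vectors $\boldsymbol\xi,\boldsymbol\zeta$ are uniform on $[0,1)^n$, and all four are independent. Let

$$s_{dq}=\beta_{dq}+w_{dq}\big((\xi_d+\zeta_d)\bmod1\big).$$

For a bounded measurable $\phi:\mathbb R^n\to\mathbb C$, define

$$\begin{aligned}
G_d&=\phi(u_1,\dots,u_d,v_{d+1},\dots,v_n),\\
S_d&=\sum_qw_{dq}\,p_d(s_{dq})\,\phi(u_1,\dots,u_{d-1},s_{dq},v_{d+1},\dots,v_n),\\
Z(A,B)&=\sum_{d=1}^nS_d-\sum_{d=1}^{n-1}G_d.
\end{aligned}\tag{2}$$

Given independent seeds $A_1,\dots,A_m,B_1,\dots,B_m$, the *grid estimate of size* $m'\le m$ is

$$\bar Z_{m'}=\frac1{m'^2}\sum_{a,b\le m'}Z(A_a,B_b).\tag{3}$$

To estimate $h=\sum_r\alpha_rk(\mathbf x_r,\cdot)$ at $\mathbf x$, we take

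$$\phi(\mathbf u)=\sum_r\alpha_re^{i\mathbf u^{\mathsf T}(\mathbf x-\mathbf x_r)}.$$

We form (3) independently for each component of $\tilde k$, combine the results with the weights of $\tilde k$, and take the real part. A *sketch* of $h$ consists of $C$ independent copies of this construction, and $\hat h(\mathbf x;m')$ denotes their median. The same seeds serve all $\mathbf x$ and $m'$.

**The reference model.** We next define functions $f_1,f_2,\dots$, starting from $f_1=0$ and a scalar $\nu_1=0$ that tracks the squared norm. Given an estimate $\psi_t$ of $f_t(\mathbf x_t)$, set

$$\begin{aligned}
g_t&=y_t\mathbf 1[y_t\psi_t<1],&\mu_t&=\nu_t+2\eta g_t\psi_t+\eta^2g_t^2,\\
\tilde f_t&=f_t+\eta g_tk(\mathbf x_t,\cdot),&\gamma_t&=\sqrt{2U^2/\max(\mu_t,2U^2)},\\
f_{t+1}&=\gamma_t\tilde f_t,&\nu_{t+1}&=\gamma_t^2\mu_t.
\end{aligned}\tag{4}$$

The estimates follow the logarithmic method of Bentley and Saxe [3]. Epoch $e\ge0$ consists of the rounds $em<t\le(e+1)m$. Write $F_e=f_{em+1}$. For $e\ge1$, let $e'$ be $e$ with its lowest nonzero binary digit cleared. By (4),

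$$F_e=(\gamma_{e'm+1}\cdots\gamma_{em})F_{e'}+h_e,\qquad h_e=\sum_{e'm<r\le em}\eta g_r\gamma_r\cdots\gamma_{em}\,k(\mathbf x_r,\cdot).\tag{5}$$

After round $em$, we sketch $h_e$ with fresh seeds. Iterating (5) expresses $F_e$ through at most $\Lambda$ sketched functions, with weights in $(0,1]$. For $s$ in epoch $e$,

$$f_s(\mathbf x)=(\gamma_{em+1}\cdots\gamma_{s-1})F_e(\mathbf x)+\sum_{em<r<s}\eta g_r\gamma_r\cdots\gamma_{s-1}\,k(\mathbf x_r,\mathbf x).\tag{6}$$

Let $\hat f_s(\mathbf x;\epsilon)$ be (6) with each sketched function replaced by its estimate of size $m(\epsilon)$. The last sum is computed exactly. We complete the definition by setting $\psi_t=\hat f_t(\mathbf x_t;\eta/2)$.

The reference model depends only on the examples and the seeds. It does not depend on *when* its updates are carried out.

**Random digits.** Let

$$K=\left\lfloor\log_2\frac1{8\eta}\right\rfloor,\qquad L_j=\left\lfloor\frac{2^{-j}}{8\eta}\right\rfloor\quad(1\le j\le K).$$

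For round $t$ in epoch $e$, the score of level $j$ uses a model that is up to $L_j$ rounds old:

$$\psi_{t,j}=\hat f_s(\mathbf x_t;2^{-j-1}),\qquad s=\max(t-L_j,\,em+1).\tag{7}$$

Put $c_{t,0}=0$, and let $c_{t,j}$ be the point of $[c_{t,j-1}-2^{-j},\,c_{t,j-1}+2^{-j}]$ nearest to $\psi_{t,j}$. The learner draws a level $J$ with $\Pr(J=j)=2^{-j}$ for $1\le j\le K$ and $\Pr(J=0)=2^{-K}$. It outputs

$$\hat y_t=2^J(c_{t,J}-c_{t,J-1})\in[-1,1],\tag{8}$$

or $\hat y_t=0$ if $J=0$. The level is redrawn every $\tau$ rounds.

Examples wait in a buffer until they are needed. To *flush* the buffer, we evaluate the sketches on all buffered instances in one batch, perform their updates (4) in order, and empty the buffer. Algorithm 1 gives the whole procedure.

**Algorithm 1** Lazy Fourier grid descent (LFGD).

```
Input: kernel k, horizon T, radius U, period τ, number of copies C.
Initialize: f_1 = 0, ν_1 = 0, and an empty buffer.
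for t = 1, ..., T do
    if τ divides t − 1 then draw a new level J;
    Receive x_t;
    if J ≥ 1 and the buffer holds more than L_J examples then flush;
    Compute (7) for j = 1, ..., J and predict by (8);
    Receive y_t and add (x_t, y_t) to the buffer;
    if m divides t then flush and sketch h_{t/m};
end for
```

The scores (7) are always computable. When $J\ge1$, at most $L_J$ updates are pending at prediction time, all from the current epoch, and $L_j\ge L_J$ for $j\le J$.

### 2.2 Theoretical Analysis

**Theorem 1.** *Let $k$ be admissible, let $1\le\tau\le1/\eta$ be an integer, and let $\delta\in(0,1)$. Suppose that all instances lie in a finite set $\mathcal X$ fixed before the first round, and that $C\ge8\ln(T^2|\mathcal X|/\delta)$. Then Algorithm 1 has the following properties.*

1. *Its expected total time is $\tilde O\big(Cn^2T^2(\eta/\tau)^{(3-\omega)/2}\big)$.*
2. *On every fixed sequence of examples, $E[\mathrm{Reg}]\le18U\sqrt T+2\delta T$.*
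3. *If $\tau=1$, then with probability at least $1-2\delta$,*
$$\mathrm{Reg}\le18U\sqrt T+\sqrt{2T\ln(1/\delta)},$$
*even if each $(\mathbf x_t,y_t)$ is chosen after seeing $\hat y_1,\dots,\hat y_{t-1}$.*

*In particular, with $\tau=\lfloor1/\eta\rfloor$ and $C=\lceil32\ln T\rceil$, every fixed sequence in $\mathbb R^n\times\{-1,+1\}$ satisfies*

$$E[\mathrm{Reg}]\le18U\sqrt T+2,\qquad E[\text{total time}]=\tilde O\big(n^2U^{3-\omega}T^{(\omega+1)/2}\big).$$

The last statement takes $\delta=1/T$ and $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_T\}$, a set that the algorithm need not know. The proof has five steps. We first bound the variance of a grid.

**Lemma 1.** *Let $M_0=E[\phi(\mathbf u)]$ and $V=E|\phi(\mathbf u)|^2$. Then $E[\bar Z_{m'}]=M_0$ and $E|\bar Z_{m'}-M_0|^2\le16nV/m'^2$.*

*Proof.* The variable $(\xi_d+\zeta_d)\bmod1$ is uniform when either summand is fixed. Hence averaging $S_d$ over $\xi_d$ alone, or over $\zeta_d$ alone, gives

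$$\int\phi(u_1,\dots,u_{d-1},s,v_{d+1},\dots,v_n)\,p_d(s)\,ds.\tag{9}$$

Let $M_d=E[\phi(\mathbf u)\mid u_1,\dots,u_d]$. Then $E[S_d\mid A]=M_{d-1}$ and $E[G_d\mid A]=M_d$, so (2) telescopes to $E[Z\mid A]=M_0$.

Next, write $Z=G_n+\sum_{d=1}^n(S_d-G_d)$. Averaging $G_d$ over $u_d$ also gives (9). Thus, conditionally on $B$, the terms $S_d-G_d$ are martingale differences when the pairs $(u_d,\xi_d)$ are revealed in order. In particular, $E[Z\mid B]=E[G_n]=M_0$.

The weights in $S_d$ are nonnegative and sum to at most 4. The Cauchy–Schwarz inequality, followed by (9) for $|\phi|^2$, gives $E|S_d|^2\le4V$. Since $E|G_d|^2=V$, we get $E|S_d-G_d|^2\le9V$. Martingale differences are orthogonal, so

$$E|Z-M_0|^2\le E|Z|^2\le(1+3\sqrt n)^2V\le16nV.$$

Finally, the variables $Z(A_a,B_b)-M_0$ are pairwise orthogonal. If two of them have different first indices, average over one of those two seeds and use $E[Z\mid B]=M_0$. Otherwise their second indices differ, and $E[Z\mid A]=M_0$ applies in the same way. Averaging $m'^2$ orthogonal terms proves the claim. ∎

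**Lemma 2.** *Let $h=\sum_{r=1}^N\alpha_rk(\mathbf x_r,\cdot)$ with $\sum_r|\alpha_r|\le T$ be fixed before its seeds are drawn. For fixed $\mathbf x$ and $m'\le m$, with probability at least $1-e^{-C/8}$,*

$$|\hat h(\mathbf x;m')-h(\mathbf x)|\le\frac{8\sqrt{n(\|h\|^2+1)}}{m'}+\frac1{T^2}.\tag{10}$$

*Each copy can be built in time $\tilde O(n\lceil N/m\rceil m^\omega)$. It answers one query of size $m'$ in time $\tilde O(nm'^2)$, and a batch of $N'\le m$ queries of size $m$ in time $\tilde O(nm^2N'^{\,\omega-2})$.*

*Proof.* By Lemma 1, one copy has mean $\sum_r\alpha_r\tilde k(\mathbf x_r,\mathbf x)$, which is within $\rho T=T^{-2}$ of $h(\mathbf x)$. The average of $V$ over the components of $\tilde k$, with their weights, is

$$\sum_{r,r'}\alpha_r\alpha_{r'}\tilde k(\mathbf x_r,\mathbf x_{r'})\le\|h\|^2+\rho T^2\le\|h\|^2+1.$$

Hence one copy has variance at most $16n(\|h\|^2+1)/m'^2$. It satisfies (10) with probability at least $3/4$ by Chebyshev's inequality. Hoeffding's inequality gives the claim for the median.

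For the running time, fix a component of $\tilde k$. Split each summand of $S_d$ in two according to the carry $z=\lfloor\xi_d+\zeta_d\rfloor\in\{0,1\}$, and put the indicator of the carry into its weight. The argument of $\phi$ in such a term is

$$\big(u_1,\dots,u_{d-1},\,\beta_{dq}+w_{dq}(\xi_d-z),\,0,\dots,0\big)+\big(0,\dots,0,\,w_{dq}\zeta_d,\,v_{d+1},\dots,v_n\big).$$

The first vector depends only on $A$ and the second only on $B$. The argument of $G_d$ splits likewise. Therefore

$$Z(A,B)=\sum_\kappa W_\kappa(A,B)\,\phi\big(\boldsymbol\lambda_\kappa(A)+\boldsymbol\lambda'_\kappa(B)\big),$$

with at most $3nQ$ terms and weights computable in constant time. Define vectors in $\mathbb C^m$ by

$$\mathbf z_\kappa(\mathbf x)_a=e^{i\boldsymbol\lambda_\kappa(A_a)^{\mathsf T}\mathbf x},\qquad\mathbf z'_\kappa(\mathbf x)_b=e^{i\boldsymbol\lambda'_\kappa(B_b)^{\mathsf T}\mathbf x}.$$

Prefix and suffix sums give the first $m'$ entries of all these vectors in time $O(nQm')$. We store the $m\times m$ matrices

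$$(\mathbf M_\kappa)_{ab}=W_\kappa(A_a,B_b)\sum_r\alpha_r\,\overline{\mathbf z_\kappa(\mathbf x_r)_a}\;\overline{\mathbf z'_\kappa(\mathbf x_r)_b}.$$

Each is an $m\times N$ by $N\times m$ product followed by entrywise scaling, which gives the building time. Moreover,

$$\bar Z_m=m^{-2}\sum_\kappa\mathbf z_\kappa(\mathbf x)^{\mathsf T}\mathbf M_\kappa\mathbf z'_\kappa(\mathbf x).$$

A query of size $m'$ uses only the leading $m'\times m'$ blocks. A batch multiplies each $\mathbf M_\kappa$ by an $m\times N'$ matrix. Cutting both into $N'\times N'$ blocks costs $O((m/N')^2N'^{\,\omega})$ for each $\kappa$. ∎

Let $\mathcal E$ be the event that (10) holds for every sketched $h_e$, every $\mathbf x\in\mathcal X$, and each of the $K+1\le T$ sizes in use. There are at most $T$ sketches. Each $h_e$ is determined before its seeds are drawn, and its coefficients have absolute sum at most $\eta T\le T$. A union bound therefore gives $\Pr(\mathcal E)\ge1-\delta$, also against an adaptive adversary.

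**Lemma 3.** *On $\mathcal E$, for all $t\le T$, $\mathbf x\in\mathcal X$ and $\epsilon\in\{\eta/2\}\cup\{2^{-j-1}:1\le j\le K\}$,*

$$|\hat f_t(\mathbf x;\epsilon)-f_t(\mathbf x)|\le\epsilon,\qquad\|f_{t+1}-f_t\|\le3\eta.\tag{11}$$

*Moreover, every $f$ with $\|f\|\le U$ satisfies*

$$\sum_{t=1}^Tl_t(f_t(\mathbf x_t))-\sum_{t=1}^Tl_t(f(\mathbf x_t))\le2\eta T.\tag{12}$$

*Proof.* By (4), $\nu_t\le2U^2$ always. We show by induction that

$$\big|\nu_t-\|f_t\|^2\big|\le(t-1)\eta^2\le U^2\qquad(1\le t\le T+1).\tag{13}$$

This is clear for $t=1$. Suppose that it holds up to $t$. Then $\|f_s\|\le\sqrt3U$ for $s\le t$. By (5), every function sketched before round $t$ has norm at most $2\sqrt3U$, so $\|h_e\|^2+1\le16U^2$. Summing (10) over at most $\Lambda$ sketches gives

$$|\hat f_t(\mathbf x;\epsilon)-f_t(\mathbf x)|\le\Lambda\left(\frac{32U\sqrt n}{m(\epsilon)}+\frac1{T^2}\right)\le\frac\epsilon2+\frac1T\le\epsilon.$$

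In particular, $|\psi_t-f_t(\mathbf x_t)|\le\eta/2$. Since $\|\tilde f_t\|^2=\|f_t\|^2+2\eta g_tf_t(\mathbf x_t)+\eta^2g_t^2$, we obtain $|\mu_t-\|\tilde f_t\|^2|\le t\eta^2$. Multiplying by $\gamma_t^2\le1$ completes the induction, which also proves the first part of (11).

Suppose that $\gamma_t<1$. Using $|\psi_t|\le\sqrt3U+\eta/2$ and $\eta\le U/16$, we have

$$\frac1{\gamma_t}-1\le\frac{\mu_t-2U^2}{4U^2}\le\frac{2\sqrt3\,\eta U+2\eta^2}{4U^2}\le\frac\eta U.$$

Thus $\|\tilde f_t-f_{t+1}\|=(1/\gamma_t-1)\|f_{t+1}\|\le\sqrt3\eta$, and this bound is trivial when $\gamma_t=1$. Together with $\|\tilde f_t-f_t\|\le\eta$, it proves the second part of (11).

If $\gamma_t<1$, then also $\nu_{t+1}=2U^2$, and (13) gives $\|f_{t+1}\|\ge U$. So $f_{t+1}$ is the projection of $\tilde f_t$ onto a ball that contains $f$. In all cases,

$$\|f_{t+1}-f\|^2\le\|\tilde f_t-f\|^2\le\|f_t-f\|^2-2\eta g_t\big(f(\mathbf x_t)-f_t(\mathbf x_t)\big)+\eta^2.$$

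Summation yields $\sum_tg_t(f(\mathbf x_t)-f_t(\mathbf x_t))\le U^2/(2\eta)+\eta T/2=\eta T$. The loss $l_t$ is 1-Lipschitz and has subgradient $-g_t$ at $\psi_t$. Hence

$$l_t(f_t(\mathbf x_t))-l_t(f(\mathbf x_t))\le\frac\eta2+g_t\big(f(\mathbf x_t)-\psi_t\big)\le\eta+g_t\big(f(\mathbf x_t)-f_t(\mathbf x_t)\big),$$

and (12) follows. ∎

The next step shows that the digits recover the current score, although the leading ones come from old models.

**Lemma 4.** *On $\mathcal E$, every $f$ with $\|f\|\le U$ satisfies*

$$\sum_{t=1}^T(1-y_tc_{t,K})\le\sum_{t=1}^Tl_t(f(\mathbf x_t))+18U\sqrt T.$$

*Proof.* Let $\Pi$ denote projection onto $[-1,1]$, and let $\bar c=\Pi(f_t(\mathbf x_t))$. By (7) and (11),

$$|\Pi(\psi_{t,j})-\bar c|\le|\psi_{t,j}-f_t(\mathbf x_t)|\le2^{-j-1}+3\eta L_j\le2^{-j}.$$

We claim that $|c_{t,j}-\bar c|\le2^{-j}$. This holds for $j=0$. If it holds for $j-1$, then the intervals $I$ and $I'$ of radius $2^{-j}$ about $c_{t,j-1}$ and $\bar c$ intersect. Since $|c_{t,j-1}|\le1-2^{1-j}$, we have $I\subseteq[-1,1]$. Thus $c_{t,j}$ is also the projection onto $I$ of $\Pi(\psi_{t,j})\in I'$. It lies between $\Pi(\psi_{t,j})$ and any point of $I\cap I'$, and hence in $I'$. This proves the claim.

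Now $2^{-K}<16\eta$, and $1-y_t\Pi(z)\le l_t(z)$ for all $z$. Therefore $1-y_tc_{t,K}\le l_t(f_t(\mathbf x_t))+16\eta$. Sum over $t$ and apply (12). ∎

**Lemma 5.** *The number $R$ of flushes satisfies $E[R]=\tilde O(T\sqrt{\eta/\tau})$.*

*Proof.* At most $T/m\le\eta T$ flushes occur at the ends of epochs. Put $\Theta=\sqrt{\tau/\eta}$. At most $T/\Theta$ flushes contain more than $\Theta$ examples. Call all remaining flushes small.

Consider a period of $\tau$ rounds with level $j\ge1$. A flush triggered by this level contains at least $L_j+1>2^{-j}/(8\eta)$ examples. The period thus has at most $1+8\eta\tau2^j$ such flushes, and they can be small only if $2^{-j}<8\eta\Theta$. The expected number of small flushes in one period is therefore at most

$$\sum_{1\le j\le K:\ 2^{-j}<8\eta\Theta}2^{-j}\big(1+8\eta\tau2^j\big)\le16\eta\Theta+8\eta\tau K.$$

There are at most $2T/\tau$ periods, so $E[R]\le33T\sqrt{\eta/\tau}+17K\eta T$. Finally, $\eta\le\sqrt{\eta/\tau}$ because $\tau\le1/\eta$. ∎

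*Proof of Theorem 1.* For part 1, we list the costs without the common factor $C$.

- *Flushes.* Their sizes $N_1,\dots,N_R$ are at most $m$ and sum to at most $T$. By concavity, $\sum_rN_r^{\omega-2}\le R^{3-\omega}T^{\omega-2}$. Lemmas 2 and 5 and Jensen's inequality bound the expected cost of the batch queries by
$$\tilde O\big(nm^2T^{\omega-2}(E[R])^{3-\omega}\big)=\tilde O\big(n^2T^2(\eta/\tau)^{(3-\omega)/2}\big).$$
- *Predictions.* The sketch queries in (7) cost $\tilde O(n^2U^24^J)$ in one round. Since $E[4^J]\le2^{K+1}\le1/\eta$ and $U^2=\eta^2T$, their expected total is $\tilde O(n^2T^2\eta)$.
- *Building sketches.* Each instance belongs to at most $\Lambda$ of the functions $h_e$, and the number of terms in $h_e$ is a multiple of $m$. The total is $\tilde O(nTm^{\omega-1})$, which is $\tilde O(n^2T^2\eta^{3-\omega})$ because $m\ge1/\eta$.
- *Exact sums.* Each round needs at most $K+1$ sums of the form (6), at cost $O(nm)$ each. The total is $\tilde O(nmT)$, which is $\tilde O(n^2T^2\eta)$.

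Since $\eta\le\sqrt{\eta/\tau}\le1$, the first bound dominates the others.

For the regret, note that $\hat y_t\in[-1,1]$, so $l_t(\hat y_t)=1-y_t\hat y_t$ is linear in the prediction. Averaging (8) over the level gives

$$\sum_{j=1}^K2^{-j}\cdot2^j(c_{t,j}-c_{t,j-1})=c_{t,K}.\tag{14}$$

For part 2, fix the sequence and condition on all sketch seeds. The reference model, the event $\mathcal E$ and all numbers $c_{t,j}$ are then determined. The levels are independent of these seeds, and they affect only which of the numbers are computed and when. By (14), the conditional expected loss is $\sum_t(1-y_tc_{t,K})$, even though rounds share their levels. Lemma 4 applies on $\mathcal E$. Outside $\mathcal E$ the regret is at most $2T$, which contributes at most $2\delta T$.

For part 3, the level in round $t$ is independent of $(\mathbf x_t,y_t)$ and of all earlier examples and random choices. These determine every $c_{t,j}$. By (14), the variables $y_t(c_{t,K}-\hat y_t)$ are martingale differences, each conditionally confined to an interval of length 2. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{2T\ln(1/\delta)}$ with probability at most $\delta$. Lemma 4 and a union bound finish the proof. ∎

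## 3 Applications

### 3.1 Description of Kernels Involved

**Proposition 1.** *For every bandwidth, the Gaussian kernel and the Laplacian kernel $\exp(-\|\mathbf x-\mathbf x'\|_1/\sigma)$ are admissible. So are the Matérn and rational quadratic kernels with any fixed shape parameter.*

*Proof.* For the first two kernels, the frequency has independent normal or Cauchy coordinates. Their density $p$ is even and nonincreasing on $[0,\infty)$. Let $r=1/(2p(0))$. Use the interval $[-r,r)$, the intervals $[2^qr,2^{q+1}r)$ for $0\le q<q_0$, and their mirror images.

The central interval contributes 1 to the sum in Definition 1. Since

$$2^qr\,p(2^qr)\le2\int_{2^{q-1}r}^{2^qr}p(s)\,ds,$$

the others contribute at most 2 in total. The mass outside the intervals is $O(2^{-q_0})$ for every bandwidth, so some $q_0=O(\log(n/\rho))$ makes it at most $\rho/(2n)\le1/4$. After truncation and normalization, the sum is at most 4. The product measure changes by at most $\rho/2$ in total variation, so the kernel changes by at most $\rho$.

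The other two kernels have the form $E[\exp(-\vartheta\|\mathbf x-\mathbf x'\|_2^2)]$, where $\vartheta$ has an inverse gamma or a gamma distribution. All but $\rho$ of its mass lies in $O(\log(1/\rho))$ intervals $[\theta,2\theta]$, and we condition on their union.

For every $z\ge0$, the function $\vartheta\mapsto e^{-\vartheta z}$ is bounded by 1 on the complex disc with center and radius $3\theta/2$. Its Taylor polynomial of degree $d$ about $3\theta/2$ thus has error at most $3^{-d}$ on $[\theta,2\theta]$. On each interval, replace the distribution by its Gauss quadrature rule with $O(\log(1/\rho))$ nodes, whose weights are positive. This gives a convex combination of $O(\log^2(1/\rho))$ Gaussian kernels with uniform error $O(\rho)$. Apply the first part to each of them and rescale $\rho$. ∎

### 3.2 Results and Analysis

The regret in Theorem 1 is optimal up to a constant for all these kernels, by a standard argument. Take $N=\Theta(U^2)$ points so far apart that every sign pattern on them is interpolated by a function of norm at most $U$. Present each point about $T/N$ times with independent uniform labels. Every learner has expected loss at least $T$. The function that fits the majority labels has expected loss $T-\Omega(\sqrt{NT})$.

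Table 1 compares the costs of reaching this regret for constant $U$. The value $\omega=2.372$ is feasible by [1], and $\omega=2.251$ is feasible by the recent bound of $9/4$ [17].

**Table 1.** Time per round for regret $O(\sqrt T)$, omitting logarithmic factors. The times for LFGD are expected and amortized.

| Algorithm | Regret guarantee | $\omega=2.372$ | $\omega=2.251$ |
|---|---|---|---|
| Kernel gradient descent [12,23] | Deterministic | $nT$ | $nT$ |
| FOGD [13] and FFTRL [21], as analyzed there | High probability | At least $nT$ | At least $nT$ |
| LFGD, $\tau=1$ | High probability | $n^2T^{0.843}$ | $n^2T^{0.813}$ |
| LFGD, $\tau=\lfloor1/\eta\rfloor$ | Expectation | $n^2T^{0.686}$ | $n^2T^{0.626}$ |

First, the time per round is truly sublinear for all $n\le T^{0.18}$. The gain does not depend on the latest matrix multiplication bounds: Strassen's algorithm already gives $\tilde O(n^2T^{0.904})$.

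Second, the result gives a mistake bound. Predicting the label $+1$ with probability $(1+\hat y_t)/2$ errs with probability $l_t(\hat y_t)/2$. The expected number of mistakes is thus at most half the best hinge loss plus $9U\sqrt T+1$.

Finally, adaptivity is inexpensive. If each coordinate is represented by $O(\log T)$ bits, then $\log|\mathcal X|=O(n\log T)$. Part 3 of Theorem 1 then costs only one more factor of $n$.

These are asymptotic results in exact arithmetic, and no experiments are reported. LFGD uses $\tilde O(Cn^2T)$ memory, so it saves time but not space, and an individual round with a flush can be slow.

## 4 Conclusion

We have shown that optimal hinge regret for the standard shift-invariant kernels does not require quadratic time, even on arbitrary high-dimensional data revealed one instance at a time. Fourier grids make accurate updates cheap in batches. Random digits let the learner postpone those updates while losing only a constant factor in regret.

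The digit argument relies on the hinge loss being linear on a known interval that contains all useful predictions. It remains open whether the same time bound holds for every Lipschitz loss, and whether the smaller exponent in Table 1 can be attained with a high-probability regret bound.
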